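# Limit theory of optimal pair matching under truncation by death

Claude

*Autonomous unpublished manuscript*

**Abstract.** When outcomes in a randomized trial are truncated by death, the survivor average causal effect (SACE) can be estimated by pairing untreated survivors with treated survivors. Existing theory for optimal pair matching needs a strict surplus of potential matches at every covariate value. Under monotonicity and equal allocation, this surplus consists of the people whom treatment saves, so it vanishes wherever treatment does not affect survival. We find the limit law in this case for up to three continuous covariates. The imbalance left by matching is of the same order as the standard error, and it converges to a linear functional of the solution of an obstacle problem driven by white noise. The estimator need not be asymptotically normal, and the paired test can reject a true null too often. The failure extends to every close matching without replacement that uses the whole smaller group. We then show that deleting a vanishing random fraction of the untreated survivors before matching makes paired inference valid, uniformly over the size and covariate distribution of the protected stratum.

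## 1. Introduction

In many randomized trials the outcome exists only for participants who are alive when it is measured. The survivors of the two arms need not be comparable. A standard target is therefore the survivor average causal effect (SACE), the effect among those who would survive under either treatment (Frangakis and Rubin, 2002). Zehavi and Nevo (2021) proposed to match every untreated survivor to a treated survivor with similar covariates, and to analyse the pairs by the usual paired methods. They proved identification and studied the estimators by simulation. They did not establish whether matching restores enough balance to justify the inference.

For matching without replacement (Rosenbaum, 1989), the available theory comes from observational studies. Let $e(x)$ be the probability that a unit with covariates $x$ belongs to the group that must be matched. Sävje (2022) showed that the estimator is generally inconsistent if $e>1/2$ with positive probability. Abadie and Imbens (2012) and Abadie and Spiess (2022) obtained normal limits when the average distance within pairs is negligible at the root-$n$ scale. Assuming that $e$ is bounded away from $1/2$ from below, Guo and Rothenhäusler (2023) proved validity of the paired test for one covariate and conjectured it for three. Under the same restriction, Jin (2026) proved validity for squared distances and up to three covariates, and gave counterexamples for four or more.

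Truncation by death leads to the remaining case, $e=1/2$ on a region. In an observational study this would be a coincidence. In a trial with equal allocation and a treatment that never causes death, it holds by design wherever the treatment saves nobody. This includes every such trial with no effect on survival.

This paper makes three contributions. First, it derives the limit law of the imbalance and of the matching estimator in this case. Second, it determines when paired inference is valid, and shows that changing the matching algorithm cannot remove the failure. Third, it gives a remedy that needs neither an outcome model nor principal scores, and that also covers departures from monotonicity.

The approach is related to the linearization of random matching proposed by Caracciolo et al. (2014). For problems with equal masses, this was made rigorous for the cost by Ambrosio et al. (2019), and for the displacement between a sample and Lebesgue measure by Goldman and Huesmann (2022). Their limiting equation is linear. Here the choice of units to leave unmatched keeps the limit nonlinear. Obstacle problems were linked to deterministic partial transport by Caffarelli and McCann (2010).

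Section 2 gives the notation and assumptions. Section 3 presents the limit of the imbalance, Section 4 its consequences for inference, and Section 5 the remedy. Section 6 concludes. The proofs are in the Appendix.

## 2. Preliminaries

Each of $n$ independent and identically distributed participants has covariates $X\in\mathbb R^d$, treatment $A$, potential survival indicators $S(a)$, and potential outcomes $Y(a)$, defined when $S(a)=1$. We observe $X$, $A$, $S=S(A)$ and, for survivors, $Y=Y(A)$. The always-survivors ($as$), the protected ($pro$) and the harmed ($har$) have $(S(0),S(1))$ equal to $(1,1)$, $(0,1)$ and $(1,0)$. Their proportions are $\pi_{as},\pi_{pro},\pi_{har}$, and $\pi_{as}(x)$ and so on are the proportions given $X=x$. The SACE is the mean of $Y(1)-Y(0)$ among the always-survivors.

**Assumption 1.** *Identification.* Treatment is independent of the covariates and all potential outcomes, with $\Pr(A=1)=p\in(0,1)$. For $a=0,1$, $Y(a)$ is independent of $S(1-a)$ given $S(a)=1$ and $X$. The ratio $\pi_{har}(x)/\pi_{as}(x)$ is a constant $\xi$.

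Monotonicity is the case $\xi=0$. Let $\mu_a(x)$ and $v_a(x)$ be the mean and variance of $Y$ given $A=a$, $S=1$, $X=x$. Under Assumption 1, the untreated survivors and the always-survivors have the same covariate density $f$, and $\text{SACE}=\int(\mu_1-\mu_0)f$ (Zehavi and Nevo, 2021, Lemma 2 and Proposition 1). Write $C^{1,1}$ for the functions on $\mathbb R^d$ with Lipschitz gradient.

**Assumption 2.** *Covariates.* $X$ takes values in a compact convex set $\mathcal X$ with nonempty interior, and $0<\pi_{as}<1$. The density $f$ is Lipschitz and strictly positive on $\mathcal X$. The protected have a covariate density $g$.

**Assumption 3.** *Outcomes.* $\mu_0,\mu_1\in C^{1,1}$, the functions $v_0,v_1$ are continuous, $\bar v=\int(v_0+v_1)f>0$, and the conditional fourth moments of $Y$ are bounded.

Let $N_a$ be the number of survivors in arm $a$, and let $M=\min(N_0,N_1)$. *Optimal matching* forms $M$ disjoint pairs of an untreated survivor $(X_{k0},Y_{k0})$ and a treated survivor $(X_{k1},Y_{k1})$ so as to minimize
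$$\sum_{k=1}^M(X_{k0}-X_{k1})^T\hat\Sigma^{-1}(X_{k0}-X_{k1}).$$

**Assumption 4.** *Distance.* $\hat\Sigma$ is a symmetric matrix computed without the outcomes, and $\hat\Sigma=\Sigma+O_P(n^{-1/2})$ for a positive definite $\Sigma$.

An example is the sample covariance matrix of the untreated survivors. We use coordinates in which $\Sigma=I$. The scaled imbalance in a function $h$ and the matching estimator are
$$B_n(h)=M^{-1/2}\sum_k\{h(X_{k0})-h(X_{k1})\},\qquad \widehat{\text{SACE}}=M^{-1}\sum_k(Y_{k1}-Y_{k0}).$$
Let $\hat V$ be the sample variance of the pair differences. Paired inference treats
$$T_n=(M/\hat V)^{1/2}(\widehat{\text{SACE}}-\text{SACE})$$
as standard normal. As $n\to\infty$ we keep $p$, $f$, $\pi_{as}$ and the conditional outcome laws fixed.

## 3. Balance after optimal matching

In Sections 3 and 4 we take $p=1/2$ and $\xi=0$. Then
$$e(x)=\Pr(A=0\mid S=1,X=x)=\frac{\pi_{as}(x)}{2\pi_{as}(x)+\pi_{pro}(x)}\le\frac12 .$$
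We keep $g$ fixed and allow $\pi_{pro}$ to depend on $n$, with
$$\pi_{pro}\{n/(2\pi_{as})\}^{1/2}\to t\in[0,\infty].$$
A fixed population has $t=0$ if treatment has no effect on survival, and $t=\infty$ otherwise. Intermediate values describe survival effects comparable to their standard error. Let $\mathcal P$ be the closure of $\{g>0\}$.

**Assumption 5.** *Protected region.* $g$ is bounded and lower semicontinuous on $\mathcal X$. Each point of $\mathcal P$ lies in the closure of an open ball $B$, centred in $\mathcal X$, such that $g>0$ on $B\cap\mathcal X$.

Thus $g$ may jump, or tend to zero at any rate, at the edge of $\mathcal P$. For continuous $u$ and $h\in C^{1,1}$ define
$$\mathcal E(u,h)=-\int_{\mathcal X}u\operatorname{div}(f\nabla h)+\int_{\partial\mathcal X}uf\,\partial_{\mathbf n}h,$$
where $\partial_{\mathbf n}$ is the outward normal derivative. For Lipschitz $u$ this equals $\int f\nabla u\cdot\nabla h$.

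Let $F$ be a generalized function supported in $\mathcal X$, and let $\mathcal C\subset\mathcal X$ be closed. A continuous function $u$ on $\mathcal X$ *solves the obstacle problem* $(F,\mathcal C)$ if the following hold.

1. $\min u=0$, and $u=0$ on $\mathcal C$.
2. $\mathcal E(u,h)\ge F(h)$ for every smooth compactly supported $h\ge0$ whose support avoids $\mathcal C$.
3. Equality holds if the support also avoids $\{u=0\}$.

In other words, $-\operatorname{div}(f\nabla u)-F$ is a nonnegative measure outside $\mathcal C$, carried by $\{u=0\}$. This measure will describe the unmatched units. There is at most one solution (Lemma 7).

Let $W_0,W_1$ be independent Gaussian white noises with $\operatorname{var}W_a(h)=\int h^2f$. Their difference $W=W_0-W_1$ represents the chance imbalance among the always-survivors. Define a random function $u$ as follows.

- If $t=\infty$, $u$ solves $(W,\mathcal P)$.
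- If $W(1)<t<\infty$, $u$ solves $(W-tg,\emptyset)$.
- If $W(1)>t$, $-u$ solves $(tg-W,\emptyset)$.

The last case corresponds to $N_0>N_1$.

**Theorem 1.** *Under Assumptions 1, 2, 4 and 5, the following hold for $h\in C^{1,1}$.*

*(a) If $d\le3$, then $u$ exists almost surely, and*
$$B_n(h)\Rightarrow\mathcal E(u,h),$$
*jointly for any finite number of functions $h$.*

*(b) If $d\ge4$, then $M^{-1/2}B_n(h)=O_P(n^{-2/d}\log^8n)$.*

The proof is in Section A.3. It shows that the rescaled dual potential of the matching problem converges uniformly to $|u|$. If $t=\infty$ and $\mathcal P=\mathcal X$, then $u=0$. This agrees with Jin (2026) and allows $e$ to touch $1/2$.

The limit need not be Gaussian, even for a fixed population with $\pi_{pro}>0$. Suppose that $f$ is constant and $\partial\mathcal X\subset\mathcal P\ne\mathcal X$. For $h(x)=-|x|^2$ the limit is $2d\int uf\ge0$. It is unbounded, because $W(h')\le\mathcal E(u,h')\le C\int u$ for a smooth bump $h'\geq0$ supported in $\mathcal X\setminus\mathcal P$. The imbalance is therefore neither normal nor centred.

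## 4. Inference from the matched pairs

Put $\tau=\mu_1-\mu_0-\text{SACE}$ and $V=\bar v+\int\tau^2f$. Let $\mathcal N$ be standard normal and independent of $(W_0,W_1)$. The sharp null states that $Y(0)=Y(1)$ for all always-survivors. It implies $\mu_0=\mu_1$, and we then write $\mu$ for both.

**Proposition 1.** *Let $d\le3$ and let Assumptions 1–5 hold. Then $\hat V\to V$ in probability, and*
$$\sqrt M(\widehat{\text{SACE}}-\text{SACE})\Rightarrow\sqrt{\bar v}\,\mathcal N+\begin{cases}W_0(\tau)-\mathcal E(u,\mu_1),&W(1)<t,\\ W_1(\tau)+t\int\tau g-\mathcal E(u,\mu_0),&W(1)>t.\end{cases}$$
*Under the sharp null, the limiting rejection probability of the two-sided paired $t$-test exceeds its nominal level in each of these cases:*

*(i) $t<\infty$ and $\mu$ is not constant on $\mathcal X$;*

*(ii) $t=\infty$ and $\mu$ is smooth, nonnegative, not identically zero on $\mathcal X$, and supported away from $\mathcal P$.*

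*Hence $T_n\Rightarrow N(0,1)$ for all outcome laws if and only if $t=\infty$ and $\mathcal P=\mathcal X$.*

The failure occurs although the model assumptions hold and the pairs become arbitrarily close. A counting argument shows that no other choice of $M$ close pairs avoids it.

**Proposition 2.** *Let $d\ge1$. Consider a fixed population satisfying Assumptions 1 and 2, with $\pi_{pro}=0$ or $\mathcal P\ne\mathcal X$. For each nominal level and each $\varepsilon>0$, there is an outcome law satisfying Assumption 3 and the sharp null with the following property. For every rule that forms $M$ disjoint pairs without using outcomes, and whose mean squared pair distance tends to zero in probability, the paired $t$-test has rejection probability at least $1/2-\varepsilon$ for large $n$.*

The proofs are in Section A.4. Zehavi and Nevo ask of a matched sample both closeness and preservation of the covariate distribution of the untreated survivors, and they obtain the latter by matching all of these units. Without replacement, this last step is what causes the difficulty.

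## 5. Matching after random deletion

A random subsample also preserves the covariate distribution. We now allow any $p$ and any $\xi\le\bar\xi$, where $\bar\xi$ is a known bound. The procedure is as follows.

1. Choose $\varepsilon_n\to0$ with $\sqrt n\,\varepsilon_n\to\infty$.
2. Keep each untreated survivor independently with probability
$$r_n=(1-\varepsilon_n)\min\Big\{1,\frac{p}{(1-p)(1+\bar\xi)}\Big\}.$$
3. Match the retained units optimally to the treated survivors, and compute $B_n$, $\hat V$ and $T_n$ from these pairs.

**Theorem 2.** *Let $d\le3$. Consider any sequence of populations satisfying Assumptions 1–4, in which $\xi\in[0,\bar\xi]$, $\pi_{pro}$ and the density $g$ depend on $n$ arbitrarily. Then $B_n(h)\to0$ in probability for every $h\in C^{1,1}$, $\hat V\to V$ in probability, and $T_n\Rightarrow N(0,1)$.*

The proof is in Section A.5. Since the sequence is arbitrary, paired confidence intervals are valid uniformly in $\xi$, $\pi_{pro}$ and $g$. Assumption 5 is not needed.

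With equal allocation and monotonicity, only a fraction $\varepsilon_n$ is deleted, so the number of pairs is unchanged to first order. If also $\pi_{pro}=0$, the variance $V/M$ equals the efficiency bound of Hahn (1998) for the effect on the untreated among survivors.

The rate in step 1 is sharp. If $\sqrt n\,\varepsilon_n$ has a finite limit in this last setting, the conclusion of Proposition 1(i) applies. That excess supply lowers the cost of spatial matching is known (Kanoria, 2021). Theorem 2 identifies the excess needed for inference.

## 6. Discussion

Matching without replacement can remove the imbalance due to differential survival, but it removes the chance imbalance from randomization only where there are spare units. Paired standard errors assume that both are gone. The obstacle problem describes what remains, and random deletion supplies the spare units.

The limit law covers at most three continuous covariates. For $d\ge4$ we obtain only a rate, and the examples of Jin (2026) show that a surplus is then not sufficient for paired inference. Unbounded covariates, calipers, unsquared distances and rank tests are not treated. The results are asymptotic, and the choice of $\varepsilon_n$ in a given trial needs further study.

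## Appendix A. Proofs

Section A.1 sets up a slightly more general model. In Section A.2, Lemmas 1–3 express the imbalance through a dual potential, Lemmas 4–6 show that the rescaled potential is equicontinuous, and Lemma 7 gives uniqueness of the limit. Sections A.3–A.5 prove the results of the main text.

### A.1. Setting

Each of $n$ independent units has type 0, 1 or 2 with probabilities $q_n,q_n,q_n'$, and is otherwise ignored. The covariate density is $f$ for types 0 and 1, and $g$ for type 2. The group of type 0 is matched with the group formed by types 1 and 2. Assume $q_n\to q\in(0,1/2)$ and $nq_n'/\sqrt\nu\to t$, where $\nu=nq_n$. Theorem 1 has $q_n=\pi_{as}/2$ and $q_n'=\pi_{pro}/2$.

Write $X_1,\dots,X_M$ for the covariates of the smaller group, and $Z_j$ for those of the other group, the *pool*. If $t<\infty$, call all pool points *regular* and put $\mathcal P_0=\emptyset$. If $t=\infty$, type 0 is the smaller group with probability tending to one. We then work on that event, call the type 1 points regular, and put $\mathcal P_0=\mathcal P$. Let
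$$F_n(h)=\nu^{-1/2}\Big\{\sum_ih(X_i)-\sum_{j\text{ regular}}h(Z_j)\Big\}.$$

An event is *overwhelming* if it fails with probability $O(n^{-k})$ for every $k$. Such bounds below are uniform in all auxiliary parameters, so polynomially many of these events may be intersected. Constants $c,C>0$ do not depend on $n$, and $n$ is large.

If $t<\infty$, the law of the group labels and covariates has a density with respect to its law under $q_n'=0$, with second moment $\{1+O(1/n)\}^n=O(1)$. By Cauchy–Schwarz, we may assume that type 2 is absent when proving that an event is overwhelming or that a sequence is tight. For such purposes, whatever the value of $t$, the $X_i$ and the regular points are independent with density $f$ given the types. Both their numbers are overwhelmingly $\nu+O(n^{2/3})$.

Put $\Lambda=\log n$. Let $\rho_n=n^{-1/4}$ if $d\le3$, and $\rho_n=n^{-1/d}\Lambda^4$ if $d\ge4$. A *scale* is a number $2^k\rho_n\le2\operatorname{diam}\mathcal X$, with $k=0,1,\dots$. Divide $\mathbb R^d$ into cubes $Q$ of side $\ell=\rho_n\Lambda^{-2}$. Since $n\ell^d\ge\Lambda^8$, Bernstein's inequality shows that overwhelmingly, for all $Q$,
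$$\#\{X_i\in Q\}\ \text{ and }\ \#\{\text{regular }Z_j\in Q\}\quad\text{both equal}\quad\nu\int_Qf+O(\nu\ell^d\Lambda^{-2}).\tag{A1}$$

The cost is $c(x,z)=(x-z)^T\Gamma(x-z)/2$, where $\Gamma$ is any symmetric matrix with $\|\Gamma-I\|\le n^{-1/3}$. With probability tending to one this includes $\hat\Sigma^{-1}$. Write $c_{ij}=c(X_i,Z_j)$. An optimal matching is denoted by $\sigma$, and $D_i=X_i-Z_{\sigma(i)}$.

### A.2. Auxiliary lemmas

Let $a_i$ be the decrease in the optimal total cost when $X_i$ is removed. Define
$$b_j=\max\{0,\max_i(a_i-c_{ij})\},\qquad\phi(x)=\min_j\{b_j+c(x,Z_j)\}.$$
Parts (i) and (ii) of the first lemma are classical (Shapley, 1962; Leonard, 1983). We include the argument because it also gives (iii).

**Lemma 1.** *Suppose that the pool points are distinct.*

*(i) $\phi(X_i)=a_i=b_{\sigma(i)}+c_{i\sigma(i)}$. Also $\min_jb_j=0$, and $b_j=0$ for unmatched $Z_j$.*

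*(ii) Enlarging the pool does not increase $\phi$.*

*(iii) Fix the pool and $\Gamma$. For almost every $(X_1,\dots,X_M)$, the points can be ordered so that, locally, each $a_i$ is a smooth function of $X_i$ and earlier points only. Moreover $\nabla_{X_i}a_i=\Gamma D_i$.*

*Proof.* Let $\sigma'$ optimally match all points except $X_i$, possibly into a larger pool. Put $i_0=i$ and define $i_l$ by $\sigma'(i_l)=\sigma(i_{l-1})$ for as long as possible. These indices are distinct. Exchange $\sigma$ and $\sigma'$ on them. This gives a matching of all points into the larger pool, and a matching of all but $X_i$ into the original pool, with the same combined cost. Hence enlarging the pool does not increase any $a_i$, and (ii) follows.

If the pools are equal, both new matchings are optimal. Therefore
$$\beta_i:=a_i-c_{i\sigma(i)}=\max\sum_{l=1}^k\{c_{i_l\sigma(i_l)}-c_{i_l\sigma(i_{l-1})}\},$$
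where the maximum is over chains of distinct indices $i=i_0,\dots,i_k$, with $k\ge0$. Closed chains have nonpositive sums because $\sigma$ is optimal, so allowing repetitions does not change the maximum. Thus every tail of a maximizing chain is maximizing, and the last index has $\beta_{i_k}=0$.

It also follows that $\beta_i\ge0$ and $\beta_i\ge a_{i'}-c_{i'\sigma(i)}$ for all $i'$, with equality for $i'=i$. So $b_{\sigma(i)}=\beta_i$, and $\phi(X_i)=a_i$. An unmatched $Z_j$ stays free after rematching along a chain, so $a_i\le c_{ij}$ for all $i$, and $b_j=0$. This proves (i).

The costs of two different matchings of the same points differ by a nonconstant affine function of those points. Off finitely many hyperplanes, all optimal matchings and maximizing chains are therefore unique and locally constant. Then $a_i$ depends only on the points in its chain, and each other point in that chain has a shorter chain. Order the points by chain length. The formula for $\beta_i$ does not involve $X_i$, which gives the gradient. ∎

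Lemma 1 implies that $\min_{\mathcal X}\phi=0$, that $\phi$ vanishes at unmatched points, and that
$$\phi(y)\le\phi(X_i)-c(X_i,Z_{\sigma(i)})+c(y,Z_{\sigma(i)}),\qquad\phi(Z_{\sigma(i)})\le\phi(X_i)-|D_i|^2/4.\tag{A2}$$
Also $|\nabla\phi|\le2\sqrt\phi$ almost everywhere in $\mathbb R^d$. Maxima of $\phi$ are taken over $\mathcal X$. If $\max\phi\le\rho^2$, then $|D_i|\le2\rho$ and $\phi$ is $2\rho$-Lipschitz on $\mathcal X$.

The next lemma is the main probabilistic step. Jin (2026) applies integration by parts to the optimal value. Here it is applied to the marginal costs, whose triangular dependence makes all mixed moments of the resulting terms vanish.

**Lemma 2.** *Fix a scale $\rho$ and $y\in\mathcal X$, and put $\omega(x)=\rho+|x-y|$. Let $J$ be a Lipschitz vector field on $\mathcal X$ with $|J|\le C\omega^{1-d}$ and $|\nabla J|\le C\omega^{-d}$. Given any pool of distinct points in $\mathcal X$, the following is overwhelming. For all $\Gamma$ and all optimal matchings with $\max\phi\le\rho^2$,*
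$$\Big|\frac1\nu\sum_iJ(X_i)\cdot D_i-\int fJ\cdot\nabla\phi\Big|\le C\rho^2/\Lambda.$$

*Proof.* Put $\delta=\rho\Lambda^{-2}$ and $\tilde J=J\min\{1,\operatorname{dist}(\cdot,\mathcal X^c)/\delta\}$, extended by zero. Define
$$K=\operatorname{div}(f\tilde J)/f,\qquad\bar K=\omega^{-d}+\delta^{-1}\omega^{1-d}1\{\operatorname{dist}(\cdot,\mathcal X^c)\le\delta\}.$$
Then $|J|+|\nabla(f\tilde J)|\le C\bar K$ and $|J-\tilde J|\le C\delta\bar K$. In a ball of radius $s\ge\delta$, the points within $C\delta$ of $\partial\mathcal X$ have volume $O(\delta s^{d-1})$. Summing over dyadic shells about $y$, and using $\ell\le\delta$ and (A1), we get
$$\sum_Q\ell^d\sup_{Q\cap\mathcal X}\bar K\le C\Lambda,\qquad\frac1\nu\sum_i\bar K(X_i)\le C\Lambda.\tag{A3}$$

*Step 1: an exact identity.* Fix $\Gamma$ and a coordinate $k$. Let $\partial_i$ denote differentiation in the $k$th coordinate of $X_i$, and put
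$$U_i=(f\tilde J_k)(X_i)\min(a_i,2\rho^2),\qquad\zeta_i=\partial_iU_i/f(X_i).$$
For each nonempty index set $\mathcal I$, Lemma 1(iii) gives, almost everywhere,
$$\prod_{i\in\mathcal I}\partial_iU_i=\det(\partial_{i'}U_i)_{i,i'\in\mathcal I}.$$
Each $U_i$ is locally Lipschitz and vanishes when $X_i\notin\mathcal X$. By mollification and Stokes' theorem, this Jacobian determinant integrates to zero over the $|\mathcal I|$ coordinates involved. The denominators $f(X_i)$ cancel the densities of these points, so $E\prod_{i\in\mathcal I}\zeta_i=0$. Hence
$$E\prod_i(1+\theta\zeta_i)=1\quad\text{for every real }\theta .$$

We use this as in Azuma's (1967) treatment of multiplicative systems. Since $|D_i|^2\le4a_i$, we have $|\zeta_i|\le C(\rho^2\bar K+\rho\omega^{1-d})(X_i)$. It follows that
$$|\zeta_i|\le\zeta^*:=C\Lambda^2\max(1,\rho^{2-d}),\qquad\zeta_i^2\le C\zeta^*\rho^2\bar K(X_i).$$
Take $\theta=\pm1/(\zeta^*\Lambda^2)$, and use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. By Markov's inequality, with probability at least $1-2e^{-\Lambda^2}$,
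$$\Big|\sum_i\zeta_i\Big|\le\zeta^*\Lambda^4+C\rho^2\Lambda^{-2}\sum_i\bar K(X_i).$$
By (A3) and $n\rho^{\max(d,2)}\ge\Lambda^8$, this is at most $C\nu\rho^2/\Lambda$. If $\max\phi<2\rho^2$, summing over $k$ gives
$$\Big|\frac1\nu\sum_i\{\tilde J(X_i)\cdot\Gamma D_i+\phi(X_i)K(X_i)\}\Big|\le C\rho^2/\Lambda .$$

*Step 2: replacing the sum by an integral.* Bernstein's inequality gives, overwhelmingly and for all $Q$,
$$\Big|\frac1\nu\sum_{X_i\in Q}K(X_i)-\int_QKf\Big|\le C\ell^d\Lambda^{-2}\sup_{Q\cap\mathcal X}\bar K.$$
On each cube $\phi$ varies by at most $C\rho\ell\le C\rho^2\Lambda^{-2}$. By (A3), $\nu^{-1}\sum_i\phi(X_i)K(X_i)$ is within $C\rho^2/\Lambda$ of $\int\phi Kf$. So, for fixed $\Gamma$, it is overwhelming that $\max\phi<2\rho^2$ implies
$$\Big|\frac1\nu\sum_i\tilde J(X_i)\cdot\Gamma D_i+\int\phi Kf\Big|\le C\rho^2/\Lambda.\tag{A4}$$

*Step 3: uniformity in $\Gamma$.* Put $X_i^\pm=X_i\pm n^{-6}\tilde J(X_i)$. Both $\tilde J$ and its Lipschitz constant are $O(n)$. These perturbations are therefore bijections of $\mathcal X$, and the joint density of either perturbed sample is at most twice the original one. Hence the implication leading to (A4) holds overwhelmingly for both perturbed samples and all matrices in an $n^{-8}$-net.

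Let $\sigma$ be optimal for $\Gamma$, with $\max\phi\le\rho^2$, and let $\Gamma'$ be the nearest matrix in the net. Under $\Gamma'$, the cost of $\sigma$ is within $Cn^{-7}$ of the minimum. Put $\Pi(\sigma)=\sum_i\tilde J(X_i)\cdot\Gamma'Z_{\sigma(i)}$. The perturbation changes the cost of every matching by a common constant plus $\mp n^{-6}\Pi$. If $\sigma^\pm$ are optimal for the perturbed samples under $\Gamma'$, then
$$\Pi(\sigma^-)-C/n\le\Pi(\sigma)\le\Pi(\sigma^+)+C/n.$$
Each $c_{ij}$ has changed by $O(n^{-5})$, so $a_i$, $b_j$ and $\phi$ have changed by $O(n^{-4})$. The two perturbed versions of (A4) thus give the upper and lower bounds in (A4) for $(\Gamma,\sigma)$, with an additional error $O(n^{-2})$.

Finally, $\int\phi Kf=-\int f\tilde J\cdot\nabla\phi$. By (A3), replacing $\tilde J$ by $J$ and $\Gamma$ by $I$ costs at most $C\rho(\delta+n^{-1/3})\Lambda\le C\rho^2/\Lambda$. ∎

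From now on, $\rho$ is the smallest scale with $\max\phi\le\rho^2$. It exists because some $b_j$ is zero. Lemma 2 applies to it by a union bound over the scales.

**Lemma 3.** *Assume (A1). Let $r\ge\rho$, and let $\eta$ take values in $[0,1]$, be $1/r$-Lipschitz and vanish outside a ball of radius $2r$. Then*
$$\frac1\nu\sum_i\eta(X_i)|D_i|^2\le Cr^d\rho^2\Lambda^{-2}+\frac{4\rho^2}\nu\sum_i|\eta(X_i)-\eta(Z_{\sigma(i)})|.\tag{A5}$$
*In particular $\nu^{-1}\sum_i|D_i|^2\le C\rho^2\Lambda^{-2}$. For each $h\in C^{1,1}$, overwhelmingly,*
$$\frac1\nu\sum_i\{h(X_i)-h(Z_{\sigma(i)})\}=\mathcal E(\phi,h)+O(\rho^2/\Lambda).\tag{A6}$$

*Proof.* The function $\eta\phi$ takes values in $[0,\rho^2]$ and is $3\rho$-Lipschitz on $\mathcal X$. By (A1), its sum over the $X_i$ exceeds its sum over the regular points, and hence over the whole pool, by at most $C\nu r^d\rho^2\Lambda^{-2}$. Unmatched points contribute zero. By (A2),
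$$(\eta\phi)(Z_{\sigma(i)})\le(\eta\phi)(X_i)-\eta(X_i)|D_i|^2/4+\rho^2|\eta(X_i)-\eta(Z_{\sigma(i)})|.$$
Summing gives (A5). For the second claim take $\eta=1$ on $\mathcal X$. Taylor's formula and Lemma 2 with $J=\nabla h$ then give (A6). ∎

We next introduce radial test functions. Let $\kappa$ be a smooth radial probability density, positive exactly on the open unit ball, and put $\kappa_{y,r}(x)=r^{-d}\kappa\{(x-y)/r\}$. Let $\psi$ be the radial solution of $-\Delta\psi=\kappa_{0,1}-\kappa_{0,2}$ that vanishes for $|x|\ge2$. It is nonincreasing in $|x|$, since $\kappa_{0,1}$ gives each centred ball at least as much mass as $\kappa_{0,2}$. For $s=2^kr$ with $k\ge1$, set
$$\psi_{y,r}(x)=r^{2-d}\psi\{(x-y)/r\},\qquad h_{y,r,s}=\psi_{y,r}+\psi_{y,2r}+\dots+\psi_{y,s/2}.$$
The function $h=h_{y,r,s}$ is nonnegative, vanishes outside the open ball $B(y,s)$, and satisfies $-\Delta h=\kappa_{y,r}-\kappa_{y,s}$. Using $|\nabla\psi(x)|\le C|x|$ and summing geometric series, we get $|\nabla h|\le C\omega^{1-d}$ and $|\nabla^2h|\le C\omega^{-d}$, with $\omega=r+|x-y|$.

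If $H$ is convex and contains $y$, then $\partial_{\mathbf n}h\le0$ on $\partial H$. So for Lipschitz $U$, nonnegative on $H\cap B(y,s)$,
$$\int_H\nabla U\cdot\nabla h_{y,r,s}\le\int_HU\kappa_{y,r}-\int_HU\kappa_{y,s}.\tag{A7}$$
Using an $n^{-2}$-net of centres, Lemma 2 holds simultaneously for $J=\nabla h_{y,\rho,s}$, all $y\in\mathcal X$ and all scales $s>\rho$.

**Lemma 4.** *There is a tight sequence $\Xi_n$ such that, overwhelmingly, for all $y\in\mathcal X$ and all scales $r<s$,*
$$|F_n(h_{y,r,s})|\le C\sqrt\nu\rho_n^2(\Xi_ns^{1/8}+1/\Lambda).$$

*Proof.* Up to sign, $G_r(y)=F_n(\psi_{y,r})$ is a sum of $n$ independent centred terms. Let $d\le3$. Since $nr^d\ge1$, Rosenthal's inequality bounds the $L^{12}$ norms of $G_r(y)$ and $r\nabla G_r(y)$ by $Cr^{2-d/2}$. The Sobolev inequality
$$\sup|G_r|^{12}\le Cr^{-d}\int(|G_r|^{12}+|r\nabla G_r|^{12})$$
then gives $E\sup|G_r|\le Cr^{2-d/2-d/12}\le Cr^{1/4}$. Take $\Xi_n=\sum_rr^{-1/8}\sup|G_r|$, summed over the scales.

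Let $d\ge4$. Bernstein's inequality on a polynomial net gives $\sup|G_r|\le C\Lambda r^{2-d/2}$ overwhelmingly. The sum over scales is at most $C\Lambda^2\rho_n^{2-d/2}\le C\sqrt\nu\rho_n^2/\Lambda$. Take $\Xi_n=0$. ∎

**Almost sure representation.** Let $\mathbb H$ be the dual of the $L^2$ Sobolev space of order $\lfloor d/2\rfloor+1$. Point masses are bounded in $\mathbb H$. By the Hilbert space central limit theorem, the centred counting measures of types 0 and 1, divided by $\sqrt\nu$, converge jointly in $\mathbb H$ to $(W_0,W_1)$. If $t<\infty$, the type 2 counting measure divided by $\sqrt\nu$ converges to $tg$.

If $t=\infty$, attach independent uniform marks to the type 2 units. For each integer $k\geq1$, define a *thinned sample* by keeping only those type 2 units with mark at most $k\sqrt\nu/(nq_n')$. It follows our model with $t=k$.

Every subsequence has a further subsequence along which the objects just listed, the variables $\Xi_n$ and $\sqrt n(\hat\Sigma-I)$ converge jointly in law, for the sample and all thinned samples. By Skorokhod's representation and the transfer theorem, we may realize the data so that this convergence is almost sure.

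Fix a countable family of test functions. It contains the functions $h$ of interest, and enough nonnegative smooth compactly supported functions to approximate every such function, with all derivatives, using supports in arbitrarily small neighbourhoods of its support. Conditions 2 and 3 of the obstacle problem need only be checked on this family. By Borel–Cantelli, each overwhelming event above holds for all large $n$, including (A6) for each member of the family. We fix such a realization. Constants may now depend on it. Put $w=\phi/\rho^2$.

**Lemma 5.** *Let $\mathcal K\subset\mathcal X\setminus\mathcal P_0$ be compact. Along any subsequence with $\rho\to0$,*
$$\sup\{|w(x)-w(y)|:y\in\mathcal K,\ x\in\mathcal X,\ |x-y|\le2\rho\}\to0,\qquad\max_{X_i\in\mathcal K}|D_i|=o(\rho).$$

*Proof.* The second claim follows from the first and (A2). Take any $y_n\in\mathcal K$ and change to the coordinates $(x-y_n)/\rho$. Along a subsequence, $\mathcal X$ converges locally to a closed convex set $H$ with $|H\cap B(y,s)|\ge cs^d$ for all $y\in H$ and $s>0$. Also $w$ converges locally uniformly to a function $\Phi$, with $0\le\Phi\le1$ on $H$. It suffices to show that $\Phi$ is constant on $H$.

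Give each matched pair the mass $1/\{\nu\rho^df(y_n)\}$. Along a further subsequence these measures converge vaguely to a measure $\gamma$ on $\{(x,z)\in H^2:|x-z|\le2\}$. By (A1), its first marginal is Lebesgue measure on $H$. Its second marginal is at most Lebesgue measure, with equality on $H\cap\{\Phi>0\}$, since $w$ vanishes at unmatched points. By (A2), for $(x,z)$ in the support of $\gamma$,
$$\Phi(y)\le\Phi(x)-|x-z|^2/2+|y-z|^2/2\qquad(y\in H).\tag{A8}$$
Thus $P(x)=|x|^2/2-\Phi(x)$ is convex on $H$, and $z=\nabla P(x)$ for $\gamma$-almost every pair.

If the gradient of a convex function $P$ carries a density $f_1$ to a density $f_2$, then $f_2(\nabla P)\det\nabla^2P=f_1$ almost everywhere on $\{f_1>0\}$, where $\nabla^2P$ is the Alexandrov Hessian (McCann, 1997, Theorem 4.4). Applied on balls in $H$, this gives $\det\nabla^2P\ge1$, and hence $\operatorname{tr}\nabla^2P\ge d$. The singular part of $\Delta P$ is nonnegative. So $\Delta\Phi\le0$ as a distribution in the interior of $H$.

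We claim that $\int_H\nabla\Phi\cdot\nabla h\ge0$ for every smooth compactly supported $h\ge0$, even if its support meets $\partial H$. The function $d_H=\operatorname{dist}(\cdot,H^c)$ is concave on $H$, and $x-\nabla\Phi(x)\in H$. Hence $\nabla\Phi\cdot\nabla d_H\le d_H$. With $\chi=\min(1,d_H/\varepsilon)$,
$$0\le\int_H\nabla\Phi\cdot\nabla(\chi h)\le\int_H\chi\nabla\Phi\cdot\nabla h+\int_{H\cap\{d_H<\varepsilon\}}h.$$
Letting $\varepsilon\to0$ proves the claim. Now (A7) with $r\to0$ gives, for $U=\Phi-\inf_H\Phi$,
$$\int_HU\kappa_{y,s}\le U(y)\qquad(y\in H,\ s>0).\tag{A9}$$
If $\Phi$ has a zero in $H$, it therefore vanishes on $H$.

Otherwise both marginals of $\gamma$ are Lebesgue measure. Put $\Psi(z)=\sup_{y\in H}\{\Phi(y)-|y-z|^2/2\}$. This function is Lipschitz on $H$ and has the same supremum as $\Phi$. On the support of $\gamma$ we have $\Psi(z)=\Phi(x)-|x-z|^2/2$, and $-\Psi$ satisfies (A8) with $x$ and $z$ interchanged. So (A9) also holds for $U'=\sup_H\Phi-\Psi$.

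Both $U$ and $U'$ have infimum zero, so (A9) shows that their integrals over $H\cap B(0,s)$ are $o(s^d)$ as $s\to\infty$. On the support of $\gamma$, $\sup_H\Phi-\inf_H\Phi\le U(x)+U'(z)$. Integrate this against $\gamma$ over $\{|x|\le s\}$, divide by $s^d$ and let $s\to\infty$. It follows that $\Phi$ is constant. ∎

**Lemma 6.** *The functions $w$ are equicontinuous on each compact set $\mathcal K\subset\mathcal X\setminus\mathcal P_0$.*

*Proof.* Along subsequences with $\rho$ bounded below, $w$ is uniformly Lipschitz. So assume $\rho\to0$. All radii below are at most a small constant, so that all balls meet $\mathcal X$ within a fixed compact subset of $\mathcal X\setminus\mathcal P_0$. Terms $o(1)$ are uniform in centres and radii.

Use (A5) with $\eta=1$ on $B(y,r)$. Its last sum has $O(\nu r^d)$ nonzero terms, each $o(\rho/r)$ by Lemma 5. Thus
$$\frac1{\nu r^d}\sum_{X_i\in B(y,r)}|D_i|^2\le C\rho^2\{\Lambda^{-2}+o(1)\rho/r\}\qquad(r\ge\rho).$$
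Let $h=h_{y,\rho,s}$. The Taylor remainder $h(X_i)-h(Z_{\sigma(i)})-\nabla h(X_i)\cdot D_i$ is at most $C\omega(X_i)^{-d}|D_i|^2$ in absolute value, and vanishes unless $X_i\in B(y,3s)$. Summing the last display over dyadic $r$ shows that these remainders total $o(\nu\rho^2)$.

Let $\lambda$ be the counting measure of the unmatched points. For any $h$ vanishing on $\mathcal P_0$,
$$\sum_i\{h(X_i)-h(Z_{\sigma(i)})\}=\sqrt\nu F_n(h)+\lambda(h).\tag{A10}$$
With Lemmas 2 and 4, this gives
$$\Big|\mathcal E(w,h_{y,\rho,s})-\frac{\lambda(h_{y,\rho,s})}{\nu\rho^2}\Big|\le C\epsilon(s),\qquad\epsilon(s)=s^{1/8}+o(1).$$

For the rest of this proof, balls are intersected with $\mathcal X$. Let $U$ take values in $[0,1]$ on $B(y,s)$. Suppose that either $U=w-\text{const}$, or $U=\text{const}-w$ and $B(y,s)$ contains no unmatched point. In both cases $\mathcal E(U,h_{y,\rho,s})\ge-C\epsilon(s)$. Apply (A7) to $fU$. The term involving $\nabla f$ is $O(s)$, and $\int fU\kappa_{y,\rho}\le CU(y)+o(1)$ by Lemma 5. We obtain
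$$\text{average of }U\text{ over }B(y,s/4)\ \le\ C\{U(y)+\epsilon(s)\}.\tag{A11}$$
This holds for every small $s$. For $s>2\rho$ use the largest scale not exceeding $s$, and for $s\le2\rho$ use Lemma 5.

Fix $x_0\in\mathcal K$, and let $\operatorname{osc}(s)$ be the oscillation of $w$ on $B(x_0,s)$. Let $\overline w$ and $\underline w$ be the supremum and infimum of $w$ on $B(x_0,11s)$. We claim that
$$\operatorname{osc}(s)\le(1-c)\operatorname{osc}(11s)+C\epsilon(s).\tag{A12}$$

Suppose first that $B(x_0,9s)$ contains no unmatched point. For $y,y'\in B(x_0,s)$, apply (A11) with radius $8s$ to $w-\underline w$ at $y$, and to $\overline w-w$ at $y'$. Both averaging balls contain $B(x_0,s)$. Adding the resulting bounds on the averages over that ball gives
$$\overline w-\underline w\le C\{\overline w-\underline w-(w(y')-w(y))+\epsilon(s)\},$$
which implies (A12).

Otherwise $\underline w=0$. For $y\in B(x_0,s)$ with $w(y)>0$, let $z$ be the nearest unmatched point, at distance $r\le10s$. By (A11) for $w$ at $z$ with radius $5r$, the average of $w$ over $B(y,r/4)$ is at most $C\epsilon(s)$. Then (A11) for $\overline w-w$ at $y$ with radius $r$ gives $\overline w\le C\{\overline w-w(y)+\epsilon(s)\}$. This again implies (A12). Iterating (A12) proves the lemma. ∎

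One more radial construction is needed. Let $L$ be a Lipschitz constant of $\log f$. For $y\in\mathcal X$ and a smooth function $\theta\ge0$ that vanishes near zero, put $\Theta(x)=\int_0^{|x-y|}r^{1-d}e^{-Lr}\theta(r)\,dr$. Differentiation and convexity of $\mathcal X$ give, with $r=|x-y|$,
$$\operatorname{div}(f\nabla\Theta)\le fr^{1-d}e^{-Lr}\theta'(r),\qquad\partial_{\mathbf n}\Theta\ge0.\tag{A13}$$

**Lemma 7.** *Let $U$ be continuous on $\mathcal X$ and nonnegative near $y$, with $U(y)=0$. If $\mathcal E(U,h)\ge0$ for all smooth $h\ge0$ supported near $y$, then $U=0$ near $y$. Consequently, each obstacle problem has at most one solution.*

*Proof.* Fix a small $s$. Let $\theta$ rise from 0 to 1 on $[\varepsilon,2\varepsilon]$, equal 1 up to $s/2$, have negative derivative on $(s/2,s)$, and vanish beyond $s$. With $h=\sup\Theta-\Theta$, (A13) gives
$$0\le\mathcal E(U,h)\le\int Ufr^{1-d}e^{-Lr}\theta'(r).$$
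The contribution of $\{r\le2\varepsilon\}$ is at most $C\sup_{B(y,2\varepsilon)}U$, which tends to zero with $\varepsilon$. So $U=0$ on $\{s/2<r<s\}$ for all small $s$.

Let $u_1,u_2$ be solutions with $m=\max(u_1-u_2)>0$. At a maximizer $u_1>0$, so the first part applies to $m-u_1+u_2$. The set of maximizers is then open and closed in $\mathcal X$. Hence $u_1\ge m$ everywhere, contradicting $\min u_1=0$. ∎

### A.3. Proof of Theorem 1

We work with the fixed realization.

*Step 1: the size of the potential when $t<\infty$.* Suppose that $\rho/\rho_n\to\infty$ along a subsequence. Then $\max w>1/4$, by minimality of $\rho$. By Lemma 6, a further subsequence of $w$ converges uniformly to some $U$ with $\min U=0$ and $\max U\ge1/4$. Also $\sqrt\nu\rho^2\to\infty$. Dividing (A6) by $\rho^2$ and using (A10), we find $\mathcal E(U,h)\ge0$ for all smooth $h\ge0$. Lemma 7 and connectedness give $U=0$, a contradiction. So $\rho=O(\rho_n)$.

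*Step 2: the size of the potential when $t=\infty$.* Fix a positive integer $k_0>W(1)$. For each $k\ge k_0$, type 0 is eventually the smaller group in the $k$th thinned sample. Let $\phi_k$ be its potential, computed with the same $\Gamma$. Lemma 1(ii) gives $\phi\le\phi_{k+1}\le\phi_k$. By Step 1, again $\rho=O(\rho_n)$. Together with (A6), this proves part (b).

*Step 3: the limit when $d\le3$ and $t<\infty$.* Now $\sqrt\nu\rho^2$ is bounded, so by Lemma 6 the functions $\sqrt\nu\phi$ are relatively compact in the uniform norm. Let $\tilde u$ be a limit point. It has minimum zero. By (A6) and (A10),
$$\mathcal E(\sqrt\nu\phi,h)=F_n(h)+\lambda(h)/\sqrt\nu+o(1).\tag{A14}$$
Here $F_n$ tends to $W-tg$ if $W(1)<t$, and to $tg-W$ if $W(1)>t$. Since $\lambda\ge0$, condition 2 holds for $\tilde u$.

If $\tilde u>0$ on the support of $h$, uniform convergence shows that this support eventually contains no unmatched point. Then $\lambda(h)=0$, and condition 3 holds. Thus $\tilde u$ solves the obstacle problem. By uniqueness, $\sqrt\nu\phi\to|u|$ uniformly.

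*Step 4: a barrier when $d\le3$ and $t=\infty$.* By Step 3, $\sqrt\nu\phi_k$ converges uniformly to the solution $u_k$ of $(W-kg,\emptyset)$, and $u_k$ is nonincreasing in $k$. We show that $u_k\to0$ on $\mathcal P$.

Fix $x_0\in\mathcal P$ and $\varepsilon>0$. Shrink the ball of Assumption 5 towards $x_0$. This gives $y\in\mathcal X$ and $R\ge|x_0-y|$ such that $g>0$ on $\mathcal X\cap B(y,R)$. We take $R$ so small that $u_{k_0}$ oscillates by at most $\varepsilon$ on $\mathcal B=\mathcal X\cap\overline B(y,2R)$, and that $\mathcal B$ meets the sphere $|x-y|=2R$.

Choose $C_1$ with $C_1\int_R^{2R}r^{1-d}e^{-Lr}dr\ge\max u_{k_0}$. Let $\theta$ rise from 0 to 1 on $[R-2\varepsilon',R-\varepsilon']$ and be constant elsewhere. Take $\varepsilon'$ so small that $C_1\Theta\le\varepsilon$ on $\overline B(y,R)$. Put
$$\bar u=C_1\Theta+u_{k_0}-\min_{\mathcal B}u_{k_0}.$$
By lower semicontinuity, $g$ is bounded away from zero on $\mathcal X\cap\overline B(y,R-\varepsilon')$. For large $k$, (A13) therefore gives $\mathcal E(C_1\Theta,h)\ge-(k-k_0)\int gh$ for all smooth $h\ge0$. Hence $\mathcal E(\bar u,h)\ge(W-kg)(h)$.

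We have $\bar u\ge0$ on $\mathcal B$ and $\bar u\ge u_k$ on the sphere. Suppose that $m=\max_{\mathcal B}(u_k-\bar u)>0$. Each maximizer lies off the sphere and has $u_k>0$, so Lemma 7 applies there to $m-u_k+\bar u$. The maximizers then fill the connected set $\mathcal B$, which is impossible. Thus $u_k(x_0)\le\bar u(x_0)\le2\varepsilon$. By Dini's theorem, $\max_{\mathcal P}u_k\to0$.

*Step 5: the limit when $d\le3$ and $t=\infty$.* For each $\varepsilon>0$, Step 4 gives a neighbourhood of $\mathcal P$ on which $\sqrt\nu\phi\le\varepsilon$ for large $n$. Outside this neighbourhood Lemma 6 applies. So $\sqrt\nu\phi$ is relatively compact in the uniform norm, and its limit points vanish on $\mathcal P$. Equation (A14) holds for $h$ supported away from $\mathcal P$, with $F_n\to W$. As in Step 3, $\sqrt\nu\phi$ converges uniformly to the solution of $(W,\mathcal P)$.

In all cases $M/\nu\to1$, and (A6) gives $B_n(h)\to\mathcal E(u,h)$. The sign in the definition of $u$ accounts for which group is smaller. The pairs consisting of a source in $\mathbb H$ and a solution form a closed set, so by uniqueness and the Lusin–Souslin theorem $u$ is a measurable function of $W$. The limit law therefore does not depend on the subsequence. This proves part (a), jointly with the convergence to $(W_0,W_1)$. ∎

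### A.4. Proofs of Propositions 1 and 2

*Proposition 1.* Put $R_k=\{Y_{k1}-\mu_1(X_{k1})\}-\{Y_{k0}-\mu_0(X_{k0})\}$. For either value of $a$,
$$\sqrt M(\widehat{\text{SACE}}-\text{SACE})=M^{-1/2}\sum_kR_k+M^{-1/2}\sum_k\tau(X_{ka})-B_n(\mu_{1-a}).\tag{A15}$$
Take $a$ to be the smaller group, all of whose members are matched. Since $\int\tau f=0$, Section A.3 gives the stated joint limit of the last two terms.

Given all data other than the outcomes, the $R_k$ are independent and centred, with bounded fourth moments. By Lemma 3, the mean squared pair distance tends to zero. By continuity of the $v_a$, the average conditional variance of the $R_k$ then tends to $\bar v$. Lyapunov's theorem, applied conditionally, shows that the first term tends to $\sqrt{\bar v}\mathcal N$, independently of the others. Also
$$Y_{k1}-Y_{k0}-\text{SACE}=R_k+\tau(X_{ka})+O(|X_{k0}-X_{k1}|),$$
so Chebyshev's inequality gives $\hat V\to V$.

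Under the sharp null, $T_n\Rightarrow\mathcal N-\mathcal E(u,\mu)/\sqrt{\bar v}$. A nonzero shift strictly increases a two-sided normal tail probability. It therefore suffices to show that $\mathcal E(u,\mu)\ne0$ with positive probability.

In case (ii), this follows from $\mathcal E(u,\mu)\ge W(\mu)$. In case (i), put $F=W-tg$. Exactly $|N_0-N_1|$ units are unmatched, so in the limit
$$|\mathcal E(u,\mu)-F(\mu)|\le|F(1)|\max_{\mathcal X}|\mu|.$$
The pair $(F(1),F(\mu))$ is a nondegenerate Gaussian vector, so $|F(\mu)|$ exceeds the right side with positive probability. Finally, $u=0$ when $t=\infty$ and $\mathcal P=\mathcal X$. ∎

*Proposition 2.* Let $h\ge0$ be a smooth bump in $\mathcal X$, supported away from $\mathcal P$ if $\pi_{pro}>0$. Let both potential outcomes equal $h(X)$ plus one independent $N(0,s^2)$ error. Let $\mathbb W_n$ be the sum of $h$ over the untreated survivors minus its sum over the treated survivors, divided by $\sqrt M$. Then $\mathbb W_n\Rightarrow W(h)$.

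For any $M$ disjoint pairs, $B_n(h)\ge\mathbb W_n$ if $N_0\le N_1$, and $B_n(h)\le\mathbb W_n$ if $N_0\ge N_1$. Hence $|B_n(h)|\ge|\mathbb W_n|$ on the event $(N_1-N_0)\mathbb W_n>0$.

If $\pi_{pro}>0$, the probability of this event tends to $1/2$. If $\pi_{pro}=0$, it tends to $\Pr\{W(1)W(h)<0\}$. This is arbitrarily close to $1/2$ when the support of $h$ is small, because the correlation is then small. Finally, $T_n=\{\sqrt2s\mathcal N_n-B_n(h)\}/\hat V^{1/2}$, where $\mathcal N_n$ is standard normal and $\hat V\to2s^2$ in probability. Taking $s$ small proves the claim. ∎

### A.5. Proof of Theorem 2

Let type 0 consist of the retained untreated survivors. Their covariate density is $f$, and
$$q_n=r_n(1-p)(1+\xi)\pi_{as}\le(1-\varepsilon_n)p\pi_{as}.$$
Label each treated always-survivor independently as type 1 with probability $q_n/(p\pi_{as})$, and otherwise as type 2. Then $q_n'\ge\varepsilon_np\pi_{as}$, so $t=\infty$. Also $q_n$ is bounded away from zero, and $2q_n\le p\pi_{as}+1-p<1$. Along any subsequence on which $q_n$ converges, this is the model of Section A.1 with type 2 density $f$, and so with $\mathcal P=\mathcal X$. By Section A.3, its potential satisfies $\sqrt\nu\max\phi\to0$ in probability.

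Now add the treated protected units to the pool. By Lemma 1(ii) the potential does not increase, whatever their number and positions. So the enlarged problem also has $\sqrt\nu\max\phi\to0$, and $\rho=\rho_n$ with probability tending to one. Lemma 2 holds for any pool, and Lemma 3 uses only that the pool contains the regular points. Hence (A6) gives $B_n(h)\to0$ in probability, and the mean squared pair distance tends to zero. The argument following (A15), with $a=0$, gives $\hat V\to V$ and $T_n\Rightarrow N(0,1)$.

For the sharpness claim in Section 5, take $p=1/2$ and $\bar\xi=\pi_{pro}=0$, and let $\sqrt n\,\varepsilon_n$ have a finite limit. The same labelling gives $t<\infty$, so the proof of Proposition 1(i) applies. ∎
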